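# Anomaly Detection for a Large Number of Streams Under Serial Dependence: Sharp Boundaries for the Classical Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free tests for a few anomalous streams among many look for streams in which large values recur. Serial dependence also makes large values recur. We ask how strong the anomalies must be if the test has to keep its level whenever the streams are independent copies of an unknown stationary process with a given bound on its mixing coefficients. Power is measured in the usual exponential model with independent observations, signal strength $r$, and of order $n^{1-\beta}$ anomalous streams out of $n$. For the bound $Ck^{-\kappa}$ at lag $k$ and streams of length $\log n\ll t=n^{o(1)}$, we find the sharp detection boundaries. Under $\psi$- or $\phi$-mixing the boundary is $(1-\sqrt{1-\beta})^2$, so the advantage of higher criticism over the max test disappears. Under $\rho$-mixing it is $\beta$, the threshold for identifying the anomalous streams. Under strong mixing or absolute regularity it is $\beta(\sqrt{1+1/\kappa}+\sqrt{1/\kappa})^2$ when $\beta<\kappa/(1+\kappa)$, and no $r$ suffices when $\beta>\kappa/(1+\kappa)$. The finite boundaries are attained by a test that is valid in finite samples and needs only the mixing bound as input.

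**Keywords:** distribution-free testing; minimax hypothesis testing; mixing conditions; sparse mixtures

## 1 Introduction

We observe $n$ independent real-valued streams $\mathbf X_i=(X_{ij}:j\in[t])$ and wish to decide whether a few of them take unusually large values. Stoepker et al. (2024) showed that this can be done without knowing the nominal distribution. In exponential models, their permutation-based higher criticism test attains the same detection boundary as an oracle.

When the nominal distribution is unknown, a large value is not evidence by itself. The evidence is that large values cluster within streams, and serial dependence also produces such clustering. The issue arises in the COVID-19 analysis of that paper, where the test rejects in 113 time windows on the raw data and in 43 on autoregressive residuals. This suggests a question: *which anomalies can be told apart from serial dependence, if the dependence is weak but no model for it is available?*

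We measure dependence by the five classical coefficients (Bradley, 2005). Let $W=(W_j)_{j\in\mathbb Z}$ be strictly stationary, and let $A$ and $B$ range over $\sigma(W_j:j\le0)$ and $\sigma(W_j:j\ge k)$.

- $\alpha_W(k)$, $\phi_W(k)$ and $\psi_W(k)$ are the suprema of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ divided by $1$, $\mathbb P(A)$ and $\mathbb P(A)\mathbb P(B)$, respectively.
- $\rho_W(k)$ is the maximal correlation between the two $\sigma$-fields.
- $\mathrm b_W(k)$, the coefficient of absolute regularity, is the total variation distance between their joint law and the product of their laws. It satisfies $\alpha_W\le\mathrm b_W\le\phi_W$.

Fix $\xi\in\{\psi,\phi,\rho,\mathrm b,\alpha\}$ and a nonincreasing sequence $a(k)>0$ tending to zero. Our null hypothesis is
$$H_0(\xi,a):\quad \mathbf X_1,\dots,\mathbf X_n\text{ are i.i.d. copies of }(W_1,\dots,W_t),\text{ for some stationary }W\text{ with }\xi_W(k)\le a(k)\ \ \forall k\ge1 .$$
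We call the law of $(W_1,\dots,W_t)$ the *window law* of $W$. The alternative is the exponential model of Stoepker et al., recalled in Section 2.

**Contributions:** We determine the detection boundary for all five coefficients when the streams are short relative to the mixing rate, apart from one critical sparsity level for $\alpha$ and $\mathrm b$ (Theorems 1 and 2). The type of coefficient matters greatly, while a constant factor in $a$ has no effect when $t\to\infty$. For $\psi$- and $\phi$-mixing we find how weak the dependence, or how long the streams, must be to restore the higher criticism boundary (Theorem 3). For $\rho$-mixing and fixed $t$, we show that detection is as hard as identification in every exponential model (Theorem 4).

The lower bounds come from stationary processes whose windows look exactly like a sparse mixture of nominal and anomalous streams. The upper bounds for $\rho$, $\mathrm b$ and $\alpha$ use stationarity to infer dependence at lags far longer than the streams themselves.

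**Related work:** The boundary for a known normal null is due to Ingster (1997), and higher criticism attains it (Donoho and Jin, 2004). Distribution-free results for streams include Delaigle et al. (2011), Zou et al. (2017) and Stoepker et al. (2024, 2025). All assume independence within a stream. Hall and Jin (2008, 2010) study dependence *between* the coordinates of a Gaussian vector, which is a different problem.

The confounding of heterogeneity with serial dependence is classical (Feller, 1943; Heckman, 1981). Patton and Weller (2023) test for heterogeneity by splitting a panel in time. Nobel (2006) and Khaleghi and Lugosi (2023) give consistent tests of mixing rates from one long path. We know of no earlier sparse detection boundary for $H_0(\xi,a)$.

Several of our tools are borrowed. Quadrant counts were used to detect sparse dependence by Zhao et al. (2017). Inequality (5) is the elementary bottleneck bound familiar from Markov chains (Lawler and Sokal, 1988). Stationary processes built from Bayesian predictive distributions appear in Pitt et al. (2002), and the finite-memory urn of Alajaji and Fuja (1994) is of the same kind. Bounding $\rho$ by using both time directions follows an idea of Peligrad (1983).

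**Organization:** Section 2 describes the benchmark model. Section 3 gives the lower bounds. Section 4 introduces the test and characterizes its power. Section 5 is a discussion, and Section 6 contains the proofs.

**Notation:** Limits are as $n\to\infty$, and $x_+=\max(x,0)$. Total variation distance is $\|P-Q\|=\sup_E|P(E)-Q(E)|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 2 The benchmark: exponential models

Let $F_0$ have all moments finite, variance $\sigma_0^2>0$, and moment generating function $\varphi_0$ finite at some positive point. Let $F_\theta$ have density $\ell(x)=e^{\theta x}/\varphi_0(\theta)$ with respect to $F_0$.

Under the alternative $\mathbb P_{\mathcal S}$, all observations are independent. They have law $F_\theta$ in the streams $i\in\mathcal S$ and law $F_0$ elsewhere. For $\beta\in(0,1)$ and $r>0$, put
$$s=\lceil n^{1-\beta}\rceil,\qquad\theta=\sqrt{2r\log(n)/(\sigma_0^2t)} .$$
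The risk of a test $\Psi$ is
$$R(\Psi)=\sup_{H_0(\xi,a)}\mathbb P(\Psi=1)+\max_{s\le|\mathcal S|\le3s}\mathbb P_{\mathcal S}(\Psi=0).$$
We allow a range for $|\mathcal S|$ so that a test cannot exploit knowledge of its exact value. A test is *asymptotically powerless* if $\liminf R(\Psi)\ge1$.

Four curves are familiar from the normal model with a known null (Donoho and Jin, 2004; Genovese et al., 2012).

- The detection boundary $\rho^*(\beta)$ equals $\beta-1/2$ on $(1/2,3/4]$ and $(1-\sqrt{1-\beta})^2$ on $(3/4,1)$.
- The max test has boundary $(1-\sqrt{1-\beta})^2$.
- Almost all of $\mathcal S$ can be identified when $r>\beta$.
- The set $\mathcal S$ can be identified exactly when $r>(1+\sqrt{1-\beta})^2$.

We use two assumptions.

**(A1)** The length $t\ge2$ is constant or tends to infinity, and $t=n^{o(1)}$. Either $F_0$ is normal or $t=\omega(\log n)$.

**(A2)** The streams are short relative to the mixing rate: $\sup_{j\ge1}j^{-1}\big(\log(1/a(jt))\big)_+=o(\log n)$.

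For $a(k)=Ck^{-\kappa}$, (A2) follows from (A1). This covers the whole range $\log^3n\ll t=n^{o(1)}$ of the main theorem of Stoepker et al. (2024). For a geometric rate, (A2) means $t=o(\log n)$.

When $\xi\in\{\mathrm b,\alpha\}$ we also assume that $\kappa=\lim_{k\to\infty}\log(1/a(k))/\log k$ exists in $[0,\infty]$.

Write $P_0$ and $P_1$ for the laws of i.i.d. sequences from $F_0$ and $F_\theta$, with expectations $E_0$ and $E_1$. Let $L_j=\prod_{i\le j}\ell(x_i)$. For $\epsilon\in(0,1)$, let $M_j$ be the mixture $(1-\epsilon)P_0+\epsilon P_1$ on $\mathbb R^j$. Its $P_0$-density is $f_j=1-\epsilon+\epsilon L_j$.

## 3 Lower bounds under mixing

Let $c=\lim t/(t-1)$, so that $c=1$ when $t\to\infty$. Define
$$r_\psi(\beta)=(1-\sqrt{1-\beta})^2,\qquad r_\phi(\beta)=c\,(1-\sqrt{1-\beta})^2,\qquad r_\rho(\beta)=c\,\beta,$$
$$r_{\mathrm b}(\beta)=r_\alpha(\beta)=\begin{cases}c\,\beta\big(\sqrt{1+1/\kappa}+\sqrt{1/\kappa}\big)^2,&\beta<\kappa/(1+\kappa),\\ \infty,&\beta>\kappa/(1+\kappa).\end{cases}$$
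For $\kappa=\infty$ the last boundary is $c\beta$. For these two coefficients we exclude $\beta=\kappa/(1+\kappa)$ throughout.

**Theorem 1.** *Assume (A1) and (A2). If $r<r_\xi(\beta)$, every test of $H_0(\xi,a)$ is asymptotically powerless, even if it knows $F_0$, $\beta$ and $r$.*

When $c=1$ and $0<\kappa<\infty$, the graph of $r_\alpha$ is a line segment from the origin. It ends precisely on the curve for exact identification.

**The sliding-window process:** Put $m=t-1$. For $x\in\mathbb R^m$, let $\pi(x)=\epsilon L_m(x)/f_m(x)$ be the posterior probability that $x$ comes from an anomalous stream. Given that the last $m$ values are $x$, draw the next value from $F_\theta$ with probability $\pi(x)$ and from $F_0$ otherwise. Since
$$f_m(x)\big(1-\pi(x)+\pi(x)\ell(y)\big)=f_t(x,y),$$
the law $M_m$ is invariant, and the stationary process has window law exactly $M_t$.

Thus $t$ consecutive values look as if the stream had been declared nominal or anomalous once and for all. The process can nevertheless mix quickly.

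**Proposition 1.** *Let $\theta>0$, $\epsilon\le1/2$ and $0<\delta\le1/(2m)$. Put*
$$\zeta=P_1\big(\epsilon\max_{j\in[m]}L_j>\delta\big),\qquad\lambda=(1-\zeta)(1-2m\delta).$$
*Then the sliding-window process satisfies, for all $k\ge1$,*
$$\rho_W(k)\le\big(\sqrt\zeta+2\sqrt{2m\delta+\epsilon}\big)^{\lceil k/m\rceil},\tag{1}$$
$$\mathrm b_W(k)\le\min\big\{t\epsilon,\ (1-\lambda)^{\lfloor k/(2m)\rfloor}\big\}.\tag{2}$$

If a typical anomalous window cannot overcome the prior odds, then $\zeta$ is small and excursions of the process die out almost at once.

## 4 Calibration under mixing

For an interval $I\subseteq[t]$, let $Y_I$ be the mean of a stream over $I$. For $E\subseteq\mathbb R^t$, let $\hat P(E)$ be the fraction of streams in $E$. Given a level $\alpha_0\in[1/n,1)$, define
$$h^2=\frac4n\log\frac{16t^4(2n+1)^2}{\alpha_0},\qquad\underline P(E)=\Big(\sqrt{\hat P(E)}-h\Big)_+^2,\qquad\overline P(E)=\Big(\sqrt{\hat P(E)}+h\Big)^2 .$$
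Under the null, events $A$ and $B$ separated by lag $k$ satisfy $\mathbb P(A\cap B)\le\Gamma_k(\mathbb P(A),\mathbb P(B))$, where
$$\Gamma_k(u,v)=uv+a(k)\times\begin{cases}uv,&\xi=\psi,\\ u,&\xi=\phi,\\ \sqrt{uv},&\xi=\rho,\\ 1,&\xi\in\{\mathrm b,\alpha\}.\end{cases}\tag{3}$$

### 4.1 The split test and the persistence test

The *split test* uses the events $A=\{Y_{[1,j]}>x\}$ and $B=\{Y_{[j+k,t]}>y\}$. It rejects if, for some $j,k\ge1$ with $j+k\le t$ and some $x,y$,
$$\underline P(A\cap B)>\Gamma_k\big(\overline P(A),\overline P(B)\big).\tag{4}$$

The second test reaches lags beyond $t$. Let $A=\{Y_{[1,t-1]}>x\}$ and $A'=\{Y_{[2,t]}>x\}$. For a stationary process, let $A_i$ be the event $A$ shifted by $i$ steps. Then $A_0\setminus A_N\subseteq\bigcup_{i<N}(A_i\setminus A_{i+1})$, so
$$\mathbb P(A_0\cap A_N)\ge\mathbb P(A)-N\,\mathbb P(A\setminus A').\tag{5}$$
When $N=k+t-2$, the events $A_0$ and $A_N$ are separated by lag $k$. The *persistence test* therefore rejects if, for some $k\ge1$ and some $x$,
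$$\underline P(A)-(k+t-2)\,\overline P(A\setminus A')>\Gamma_k\big(\overline P(A),\overline P(A)\big).\tag{6}$$
In words, many streams are high and too few are seen coming down.

Let $\Psi^*$ reject when either test rejects.

**Theorem 2.** *For all $n$ and $t\ge2$, the test $\Psi^*$ has level at most $\alpha_0$ over $H_0(\xi,a)$. Assume (A1), and assume $a(1)<1$ if $\xi=\phi$ and $t$ is constant. If $r>r_\xi(\beta)$, the power of $\Psi^*$ tends to one, uniformly over $s\le|\mathcal S|\le3s$.*

Taking $\alpha_0=1/n$ gives $R(\Psi^*)\to0$. Under the assumptions of both theorems, $r_\xi$ is therefore the detection boundary.

*Remark 1.* For $\xi\in\{\rho,\mathrm b,\alpha\}$, the power proof uses only the two tail estimates in (10). The result therefore also holds, for $t=n^{o(1)}$, when the noise is any stationary Gaussian process and the anomalous streams are shifted by $\mu>0$. One replaces $r/c$ by $\mu^2/(2\operatorname{Var}(Y_{[1,t-1]})\log n)$.

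### 4.2 Recovering the higher criticism boundary

For $\beta\in(1/2,1)$ and $d\ge0$, define
$$d'=\min\{d,(3/2-2\beta)_+\},\qquad r(\beta,d)=\big(\sqrt{1-2d'}-\sqrt{1-\beta-d'}\big)^2 .$$
At $d=0$ this is the max test boundary. It equals $\rho^*(\beta)$ if and only if $d\ge3/2-2\beta$.

**Theorem 3.** *Let $\beta\in(1/2,1)$. In each of the following two settings, every test is asymptotically powerless if $r<r(\beta,d)$, and the power of $\Psi^*$ tends to one if $r>r(\beta,d)$.*

*(i) Assumptions (A1) and (A2) hold, and the null is $H_0(\psi,n^{-d}a)$.*

*(ii) The null is $H_0(\phi,a)$ with $a(k)=k^{-\kappa+o(1)}$ and $0<\kappa<\infty$, and $t=n^{d/\kappa+o(1)}$ with $d>0$.*

*In addition:*

*(iii) Suppose $t=\omega(\log n)$, $t=n^{O(1)}$, and $a(k_n)\le1/n$ for some $k_n=o(t)$. Then, for each of the five coefficients, the power of $\Psi^*$ tends to one if $r>\rho^*(\beta)$.*

For $1/2<\beta<3/4$, the higher criticism boundary therefore tolerates $\psi$-dependence of order $n^{-(3/2-2\beta)}$, and no larger power of $n$. Under polynomial $\phi$-mixing, the critical stream length for restoring it is $n^{(3/2-2\beta)/\kappa}$.

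### 4.3 Detection and identification

The agreement between $r_\rho$ and the identification threshold does not depend on Gaussian tail behavior.

**Theorem 4.** *Fix $t\ge2$ and consider $H_0(\rho,a)$, where $a(k)\ge e^{-Ck}$ for some $C$. Let $F_0$, $\theta>0$ and $s$ depend arbitrarily on $n$, with $\varphi_0(\theta)<\infty$ and $\log n\ll s\ll n$.*

- *If $(s/n)L_{t-1}\to\infty$ in $P_1$-probability, the power of $\Psi^*$ tends to one.*
- *If $(s/n)L_{t-1}\to0$ in $P_1$-probability, every test is asymptotically powerless.*

The first condition says that an oracle who sees $t-1$ values of a typical anomalous stream is nearly sure that it is anomalous. For standard normal $F_0$, the two conclusions hold when $\theta\sqrt{t-1}-\sqrt{2\log(n/s)}$ tends to $+\infty$ and $-\infty$, respectively.

Finally, the use of stationarity in (6) is necessary.

**Proposition 2.** *Assume (A1), (A2) and $t\to\infty$. Enlarge the null to all laws on $\mathbb R^t$ for which the $\xi$-coefficient between coordinates $[1,j]$ and $[j+k,t]$ is at most $a(k)$, for all $j,k$. The detection boundary is then $2\beta$ for $\xi=\rho$, and infinite for $\xi\in\{\mathrm b,\alpha\}$.*

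## 5 Discussion

With independent observations, not knowing the null distribution costs nothing to first order. For short streams, that conclusion is sensitive to serial dependence. Mixing conditions that are often treated as interchangeable technical assumptions lead here to different detection boundaries.

Our least favorable processes are nonlinear and depend on $n$. A parametric model for the dependence can exclude them. Any power gained below $r_\xi$ then rests on that model.

Some cases remain open. We have not found the boundaries for geometric rates with $t\asymp\log n$. For polynomial rates and polynomial lengths we have the full answer only for $\phi$ and $\beta>1/2$. The constants in $h$ are conservative, and we have not studied the test numerically.

## 6 Proof of the main results

We begin with two standard lemmas. Throughout, $\bar r=r/c$.

**Lemma 1.** *Suppose $F_0$ is normal or $t=\omega(\log n)$. Let $j/t\to w\in(0,1]$ and $v=wr$. For fixed $u\ge0$ we have $E_0L_j^u=n^{vu(u-1)+o(1)}$. For fixed $y>-v$,*
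$$P_0(L_j>n^y)=n^{-\frac{(y+v)^2}{4v}+o(1)},\qquad P_1(L_j>n^y)=n^{-\frac{(y-v)_+^2}{4v}+o(1)},\qquad P_1(L_j\le n^y)=n^{-\frac{(v-y)_+^2}{4v}+o(1)}.$$

*Proof.* We have
$$\log E_0L_j^u=j\big(\log\varphi_0(u\theta)-u\log\varphi_0(\theta)\big)=\tfrac12j\sigma_0^2\theta^2\big(u(u-1)+o(1)\big).$$
This is exact in the normal case, and otherwise follows by Taylor expansion since $\theta\to0$.

Put $u=(y+v)/(2v)$. Markov's inequality, applied to $L_j^u$ under $P_0$ and to $L_j^{u-1}$ under $P_1$, gives the upper bounds.

Under the law with $P_0$-density proportional to $L_j^u$, the moment formula at exponents near $u$ shows that $\log L_j/\log n\to y$ in probability. So the event $n^{y-\eta}\le L_j\le n^{y+\eta}$ has $P_0$-probability at least $n^{-vu^2-u\eta+o(1)}$, and $P_1$-probability at least $n^{-v(u-1)^2-(u+1)\eta+o(1)}$. Applying this at interior points of the relevant half-line and letting $\eta\to0$ gives the lower bounds. ∎

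By continuity of the exponents, $y$ may be replaced by $y+o(1)$. A threshold on a block likelihood ratio is also a threshold on the block mean.

**Lemma 2.** *Let $s\to\infty$ and $\epsilon=2s/n\le1/2$. If for all large $n$ the null allows a stream law $Q$ with $nH^2(Q,M_t)\to0$, then every test is asymptotically powerless.*

*Proof.* We have $\|Q^{\otimes n}-M_t^{\otimes n}\|\to0$. The law $M_t^{\otimes n}$ is a mixture of the $\mathbb P_{\mathcal S}$ with $|\mathcal S|\sim\mathrm{Bin}(n,\epsilon)$, and this count lies in $[s,3s]$ with probability tending to one. ∎

All lower bounds below take $\epsilon=2s/n$.

### 6.1 Proof of Proposition 1

Let $(Z_j^0,Z_j^1)$ be i.i.d. pairs with marginals $F_0$ and $F_\theta$ and with $Z_j^0\le Z_j^1$. Let $U_j$ be independent uniform variables. Realize the process, from any initial state, by setting $W_j=Z_j^1$ if $U_j\le\pi(W_{j-m},\dots,W_{j-1})$ and $W_j=Z_j^0$ otherwise. Then $\ell(W_j)\le\ell(Z_j^1)$ always.

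The blocks $V_i=(W_{(i-1)m+1},\dots,W_{im})$ form a Markov chain, whose kernel we call $K$.

Call $x\in\mathbb R^m$ *quiet* if $\epsilon\prod_{l=i}^m\ell(x_l)\le\delta$ for all $i\in[m]$. Consider the event
$$U_i>2\delta\prod_{l=1}^{i-1}\ell(Z_l^0)\quad\text{for all }i\in[m].\tag{7}$$
Each product has mean one, so this event has probability at least $1-2m\delta$. Since $\pi\le2\epsilon L_m$, induction on $i$ shows that if $V_0$ is quiet and (7) holds, then $W_i=Z_i^0$ for all $i\in[m]$. Hence $\|K(x,\cdot)-P_0\|\le2m\delta$ for quiet $x$.

**Absolute regularity:** In stationarity $\mathbb E\pi=\epsilon$, so $\mathbb E\|K(V_0,\cdot)-P_0\|\le m\epsilon$. Also $\|M_m-P_0\|\le\epsilon$. By the Markov property,
$$\mathrm b_W(k)\le\mathrm b_W(1)=\mathbb E\|K(V_0,\cdot)-M_m\|\le t\epsilon .$$

Next, $(Z_1^1,\dots,Z_m^1)$ is quiet with probability $1-\zeta$. In that case $V_1$ is quiet, whatever $V_0$ is. If the shift of (7) by $m$ steps also holds, then $V_2=(Z^0_{m+1},\dots,Z^0_{2m})$.

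So in each successive stretch of $2m$ steps, independently and with probability at least $\lambda$, the copies started from all initial states coalesce. This gives $\mathrm b_W(k)\le\phi_W(k)\le(1-\lambda)^{\lfloor k/(2m)\rfloor}$, and proves (2).

**Maximal correlation:** The density of $(V_0,V_1)$ is the product of $f_t$ over its windows of length $t$, divided by the product of $f_m$ over its interior windows of length $m$. It is therefore invariant under time reversal.

Let $G$ be the event that the reversal of $V_1$ is quiet. Domination by $Z^1$ gives $\mathbb P(G^c\mid V_0)\le\zeta$. By reversibility, on $G$ the conditional law $\nu$ of $V_0$ given $V_1$ satisfies $\|\nu-M_m\|\le2m\delta+\epsilon$.

Let $\Phi_0$ and $\Phi_1$ be functions of $V_0$ and $V_1$ with mean zero and variance one. By Cauchy–Schwarz,
$$|\mathbb E(\Phi_0\Phi_1\mathbf 1_{G^c})|\le\big(\mathbb E(\Phi_0^2\mathbf 1_{G^c})\big)^{1/2}\le\sqrt\zeta .$$
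On $G$, Cauchy–Schwarz with respect to $|\nu-M_m|\le\nu+M_m$ gives
$$\mathbb E(\Phi_0\mid V_1)^2=\Big(\int\Phi_0\,d(\nu-M_m)\Big)^2\le2(2m\delta+\epsilon)\big(\mathbb E(\Phi_0^2\mid V_1)+1\big).$$
Taking expectations yields $|\mathbb E(\Phi_0\Phi_1\mathbf 1_G)|\le2\sqrt{2m\delta+\epsilon}$.

The sum of the two bounds controls the norm of $K$ on mean-zero functions in $L^2(M_m)$. By the Markov property, $\rho_W(k)$ is at most the norm of $K^{\lceil k/m\rceil}$ on that space. This proves (1). ∎

### 6.2 A capped process

The coefficients $\phi$ and $\psi$ are sensitive to very rare states. We therefore cap the transition density, and bound the effect on the stationary law.

**Lemma 3.** *Let $\epsilon\le1/2$, $m\delta\le1/4$ and $\xi\in\{\phi,\psi\}$. There is a stationary process with $\xi_W(k)\le4(m\delta)^{\lceil k/m\rceil}$ whose window law $Q$ satisfies*
$$H^2(Q,M_t)\le32t^2\,E_0\Big(\min\{\epsilon L_t,(\epsilon L_t)^2\}\,\mathbf 1\{2\epsilon L_j>\delta\}\Big),\tag{8}$$
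*where $j=m$ for $\phi$ and $j=t$ for $\psi$.*

*Proof.* Put $g(x,y)=\min\{\pi(x),\delta\}\ell(y)$ for $\phi$, and $g(x,y)=\min\{\pi(x)\ell(y),\delta\}$ for $\psi$. In both cases $\bar g(x)=\int g(x,y)\,dF_0(y)\le\delta$. Given the last $m$ values $x$, draw the next value with $F_0$-density $1-\bar g(x)+g(x,y)$. Let $T$ be the resulting one-step kernel on $\mathbb R^m$, and let $\tilde K=T^m$.

*Mixing.* We have $\tilde K(x,\cdot)\ge(1-m\delta)P_0$. So $\tilde K$ has a unique invariant law $\nu$, which is also invariant for $T$, and $\|\tilde K^i(x,\cdot)-\nu\|\le(m\delta)^i$. This gives the bound for $\phi$.

For $\psi$, the $P_0$-density of $\tilde K(x,\cdot)$ lies in $[1-m\delta,1+2m\delta]$. Integrating it against $\tilde K^{i-1}(x,\cdot)-\nu$ shows that the densities of $\tilde K^i(x,\cdot)$ and $\nu$ differ by at most $3(m\delta)^i$. The density of $\nu$ is at least $3/4$, which gives the bound for $\psi$.

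*The stationary law.* Let $\tilde f=f_m(1-\bar g+g)$ be the density obtained by appending one capped step to $M_m$. Let $\Delta$ be its Hellinger distance from $f_t$. The triangle and data processing inequalities give $H(M_m,M_m\tilde K)\le m\Delta$.

By the minorization of $\tilde K$ and joint convexity of $H^2$,
$$H^2(M_m\tilde K,\nu\tilde K)\le m\delta\,H^2(M_m,\nu)\le\tfrac14H^2(M_m,\nu).$$
Hence $H(M_m,\nu)\le2m\Delta$, and $H(Q,M_t)\le(2m+1)\Delta\le2t\Delta$.

*One step.* Write $f_t-\tilde f=D-\bar D$, where $D=f_m(\pi\ell-g)$ and $\bar D=\int D\,dF_0(y)$. Then $0\le D\le\epsilon L_t\mathbf 1\{2\epsilon L_j>\delta\}$.

The function $\chi(z)=z^2/(1+z)$ is convex and increasing on $[0,\infty)$, and $\chi(z)\le\min(z,z^2)\le2\chi(z)$. Since $f_t\ge1/2$,
$$\Big(\sqrt{f_t}-\sqrt{\tilde f}\Big)^2\le4\chi(|D-\bar D|)\le4\chi(D)+4\chi(\bar D).$$
Jensen's inequality gives $\Delta^2\le8E_0\chi(D)$, and (8) follows. ∎

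### 6.3 Proof of Theorem 1

By (A2), for every fixed $\eta>0$ and all large $n$,
$$4n^{-\eta\lceil k/t\rceil}\le a(t\lceil k/t\rceil)\le a(k)\qquad\text{for all }k\ge1.\tag{9}$$
In each case we construct a process to which Lemma 2 applies. The case $\xi=\psi$ is proved in Section 6.5.

**The coefficient $\phi$:** The condition $\bar r<(1-\sqrt{1-\beta})^2$ is equivalent to $\beta-\bar r>2\sqrt{\bar r(1-\beta)}$. Apply Lemma 3 with $\delta=n^{-\eta}$. The process satisfies the null by (9). For small $\eta$, Lemma 1 gives
$$nH^2(Q,M_t)\le32t^2n\epsilon\,P_1(2\epsilon L_m>\delta)=n^{1-\beta-\frac{(\beta-\eta-\bar r)^2}{4\bar r}+o(1)}\to0 .$$

**The coefficients $\rho,\mathrm b,\alpha$ when $\bar r<\beta$:** Use the sliding-window process, and take $\delta=n^{-\eta}$ with $0<\eta<\beta-\bar r$. For $u>0$, the sequence $L_j^u$ is a $P_1$-submartingale. Doob's inequality gives
$$\zeta\le(\epsilon/\delta)^uE_0L_m^{1+u}=n^{-u(\beta-\eta-\bar r(1+u))+o(1)},$$
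which is polynomially small when $u$ is small.

We have $\max\{1,\lfloor k/(2m)\rfloor\}\ge\lceil k/t\rceil/4$. So (1) and (2) are both at most $n^{-\eta'\lceil k/t\rceil}$ for some $\eta'>0$, and (9) applies. This settles $\xi=\rho$, and also $\kappa=\infty$.

**The coefficients $\mathrm b,\alpha$ when $\kappa<\infty$:** We claim that any process satisfying (2) with $\lambda\ge n^{-\tau}$, where $\tau>0$ and $\kappa\tau<\beta$, satisfies the null for large $n$.

Choose $\tau'>\tau$ with $\kappa\tau'<\beta$. For $k\le n^{\tau'}$ we have $a(k)\ge n^{-\kappa\tau'+o(1)}\ge t\epsilon$. For $k>n^{\tau'}$ and large $n$,
$$(1-\lambda)^{\lfloor k/(2m)\rfloor}\le\exp\big(-k^{(1-\tau/\tau')/2}\big)\le a(k).$$
This proves the claim.

Suppose first that $\beta<\kappa/(1+\kappa)$ and $\bar r\ge\beta$. Put $\gamma=(\bar r-\beta)^2/(4\bar r)$. Solving a quadratic in $\sqrt{\bar r}$ shows that $r<r_\alpha(\beta)$ is equivalent to $\kappa\gamma<\beta$. Use the sliding-window process, with $\delta=n^{-\eta}$ and $0<\eta<\beta$.

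Any $m$ real numbers have a cyclic shift whose partial sums are all at most the positive part of their total. To find it, start just after a maximum of the centered partial sums (Spitzer, 1956). Apply this to the numbers $\log\ell(x_i)$. Since $\delta/\epsilon\ge1$,
$$1-\zeta\ge\frac1mP_1(L_m\le\delta/\epsilon)=n^{-\frac{(\bar r-\beta+\eta)^2}{4\bar r}+o(1)} .$$
For small $\eta$, the claim applies.

Now suppose that $\beta>\kappa/(1+\kappa)$. Choose $\tau>1-\beta$ with $\kappa\tau<\beta$. Let $J_j$ be the stationary binary chain that is redrawn from $\mathrm{Bernoulli}(\epsilon)$ with probability $\lambda=n^{-\tau}$ at each step. Put $W_j=Z_j^{J_j}$, with $J$ independent of the $Z$'s. Then
$$\mathrm b_W(k)\le\mathrm b_J(k)=2\epsilon(1-\epsilon)(1-\lambda)^k,$$
so the claim applies. The chain changes value within a window with probability at most $2t\epsilon\lambda$. Hence $H^2(Q,M_t)\le4t\epsilon\lambda=o(1/n)$, whatever $r$ is. ∎

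### 6.4 Proof of Theorem 2

**Level:** We use the relative deviation inequalities of Vapnik and Chervonenkis, in the form proved by Cortes et al. (2019). Consider $n$ i.i.d. observations from $P$, and a class of sets with at most $N$ traces on any $2n$ points. Each of
$$\sup_E\frac{P(E)-\hat P(E)}{\sqrt{P(E)}}\qquad\text{and}\qquad\sup_E\frac{\hat P(E)-P(E)}{\sqrt{\hat P(E)}}$$
exceeds $h$ with probability at most $4Ne^{-nh^2/4}$.

Take the sets $\{Y_I>x,Y_J>y\}$ and $\{Y_I>x,Y_J\le y\}$, with $x,y\in[-\infty,\infty)$. Here $N\le2t^4(2n+1)^2$. So with probability at least $1-\alpha_0$ we have $\underline P\le P\le\overline P$ on all these sets. On that event, (3), (5) and the monotonicity of $\Gamma_k$ rule out (4) and (6).

**Power:** Take any sequence of sets with $s\le|\mathcal S|\le3s$. In all power calculations we put $\epsilon=|\mathcal S|/n$ and $M=M_t$.

For a deterministic set $E$, the variable $\hat P(E)$ has mean $M(E)$ and variance at most $M(E)/n$. Hence $\mathbb E\big(\sqrt{\hat P(E)}-\sqrt{M(E)}\big)^2\le1/n$. Since $nh^2\to\infty$, with probability tending to one
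$$\big(\sqrt{M(E)}-2h\big)_+^2\le\underline P(E)\le\overline P(E)\le\big(\sqrt{M(E)}+2h\big)^2 .$$
We work on this event for the finitely many sets used below. Note that $h^2=n^{-1+o(1)}$. The case $\xi=\psi$ is again in Section 6.5.

*The coefficient $\phi$.* If $t$ is constant, take $j=t-1$ and $k=1$. Otherwise take $j=\lfloor wt\rfloor$ with $w<1$ close to one, and a fixed $k$ with $a(k)<1$. In both cases $v=r\lim j/t$ exceeds $(1-\sqrt{1-\beta})^2$.

By Lemma 1 we can choose the thresholds so that
$$P_0(A)=n^{-1+o(1)},\qquad P_1(A)=n^{-(1-\sqrt v)_+^2+o(1)},\qquad P_0(B)\to0,\qquad P_1(B)\to1 .$$
Then $M(A\cap B)\sim M(A)\sim\epsilon P_1(A)\gg h^2$ and $M(B)\to0$. After division by $M(A)$, the two sides of (4) tend to $1$ and $a(k)<1$. The split test rejects.

*The coefficients $\rho,\mathrm b,\alpha$.* Here $\bar r>\beta$. Let $\gamma=(\bar r-\beta)^2/(4\bar r)$ and $A=\{L_m>n^\beta\}$. Lemma 1 gives
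$$P_0(A)=n^{-\beta-\gamma+o(1)},\qquad P_1(A^c)=n^{-\gamma+o(1)}.\tag{10}$$
Therefore $\underline P(A)\sim\overline P(A)\sim\epsilon$. Since $M(A\setminus A')\le P_0(A)+\epsilon P_1(A^c)$, we also have
$$\overline P(A\setminus A')\le\epsilon\,n^{-\min(\gamma,1-\beta)+o(1)} .$$

Take $k=\lceil n^\tau\rceil$ with $0<\tau<\min(\gamma,1-\beta)$. The left side of (6) is then $(1+o(1))\epsilon$. For $\xi=\rho$ the right side is $o(\epsilon)$.

For $\xi\in\{\mathrm b,\alpha\}$, the condition $r>r_\xi(\beta)$ means $\kappa\min(\gamma,1-\beta)>\beta$. We may therefore also require $\kappa\tau>\beta$, which gives $a(k)=o(\epsilon)$. In each case the persistence test rejects. ∎

### 6.5 Proof of Theorem 3

The proof of (i) also applies with $d=d'=0$ and any $\beta\in(0,1)$. This gives the case $\xi=\psi$ of Theorems 1 and 2, since the power argument does not use (A2).

Put $q=1-2d'$ and $p=1-\beta-d'$, so that $0<p<q\le1$. For (iii), take $d=1$.

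**Power:** Let $e=(\sqrt q-\sqrt r)_+^2$. If $r>r(\beta,d)$, then
$$\beta+e<1-d'=\min\{q+d,(1+q)/2\}\le1.\tag{11}$$
In (i) take $j=\lfloor t/2\rfloor$ and $k=1$. In (ii) take $j=\lfloor wt\rfloor$ with $w<1$ close to one, and $k=\lceil t/\log n\rceil$. In (iii) take $j=\lfloor t/2\rfloor$ and $k=k_n$. In all cases write $w=\lim j/t$.

By Lemma 1 we can choose the thresholds so that, up to factors $n^{o(1)}$,
$$P_0(A)=n^{-wq},\quad P_1(A)=n^{-we},\quad P_0(B)=n^{-(1-w)q},\quad P_1(B)=n^{-(1-w)e}.$$
Let $\Pi=M(A)M(B)$. Since $e<q$,
$$\Lambda\equiv M(A\cap B)-\Pi=\epsilon(1-\epsilon)\big(P_1(A)-P_0(A)\big)\big(P_1(B)-P_0(B)\big)=n^{-\beta-e+o(1)} .$$
Expanding the product gives $\Pi\le n^{-q+o(1)}+o(\Lambda)$. By (11), $h^2$, $h\sqrt\Lambda$ and $h\sqrt\Pi$ are all $o(\Lambda)$. Hence
$$\underline P(A\cap B)\ge\Pi+\Lambda-o(\Lambda),\qquad\overline P(A)\overline P(B)\le(\sqrt\Pi+8h)^2=\Pi+o(\Lambda).$$

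It remains to check that the second term of $\Gamma_k$ is $o(\Lambda)$.

- In (i) it is at most $n^{-d-q+o(1)}+o(\Lambda)$.
- In (ii) it is at most $n^{-d+o(1)}(n^{-wq}+n^{-\beta-we})$.
- In (iii) it is $O(1/n)$.

Each is $o(\Lambda)$ by (11), provided in (ii) that $w$ is close enough to one. The split test rejects.

**Lower bound in (i):** Apply Lemma 3 with $\delta=n^{-d-\eta}$. By (9), $\psi_W\le n^{-d}a$ for large $n$.

For $z>\delta/2$ and $u\ge1$ we have $\min(z,z^2)\le z^u(2/\delta)^{(u-2)_+}$. So (8) and Lemma 1 give
$$nH^2(Q,M_t)\le n^{1-u\beta+ru(u-1)+(d+\eta)(u-2)_++o(1)}.\tag{12}$$
Take $u=\sqrt q/(\sqrt q-\sqrt p)$. The sign of $u-2$ is that of $3/2-2\beta-d'$, so the definition of $d'$ gives $d(u-2)_+=d'(u-2)$. Moreover
$$1-u\beta+d'(u-2)=-\sqrt{pq}=-u(u-1)\,r(\beta,d).$$
The exponent in (12) is thus negative when $r<r(\beta,d)$ and $\eta$ is small. Lemma 2 applies.

**Lower bound in (ii):** We use the capped process for $\phi$, with $\delta=n^{-d-\eta}$, but must now avoid losing powers of $t$. Put $\sigma^2=E_0(\ell-1)^2$. Since $(1+\sigma^2)^t=n^{2r+o(1)}$, we have $m\sigma^2=O(\log n)$.

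The chain rule and the bound $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\tilde K(x,\cdot)\,\|\,P_0)\le m\delta^2\sigma^2$. By Pinsker's inequality, for large $n$,
$$\vartheta\equiv\sup_{x,x'}\|\tilde K(x,\cdot)-\tilde K(x',\cdot)\|\le n^{-d-\eta/2}.$$
So there is a unique invariant law $\nu$. With $i=\lceil k/m\rceil$, we have $\phi_W(k)\le\vartheta^i\le a(k)$, because $a(k)\ge a(im)\ge i^{-\kappa-1}n^{-d-o(1)}$.

Start the sliding-window process and the capped process from $M_m$, and run both for $m$ steps. Let $\Delta$ be the Hellinger distance between the two laws on $\mathbb R^{2m}$. The first process is stationary, so $H^2\le\mathrm{KL}$ and the chain rule give
$$\Delta^2\le\frac{m\sigma^2}{1-\delta}\int(\pi-\delta)_+^2\,dM_m\le O(\log n)\,E_0\Big(\min\{\epsilon L_m,(\epsilon L_m)^2\}\,\mathbf 1\{2\epsilon L_m>\delta\}\Big).$$

A Markov kernel contracts every $f$-divergence by at least its Dobrushin coefficient (Del Moral et al., 2003). In particular, $H^2(M_m\tilde K,\nu\tilde K)\le\vartheta H^2(M_m,\nu)$. Since $H(M_m,M_m\tilde K)\le\Delta$, we obtain $H(M_m,\nu)\le2\Delta$ and $H(Q,M_t)\le3\Delta$. Thus (12) holds again, and we conclude as in (i). ∎

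### 6.6 Proof of Theorem 4

Suppose $(s/n)L_m\to\infty$ in $P_1$-probability, and take $A=\{(s/n)L_m>1\}$. Then $P_1(A^c)\to0$. By bounded convergence, $P_0(A)=E_1(L_m^{-1}\mathbf 1_A)=o(s/n)$. Also $h^2=o(s/n)$.

As in Section 6.4, $\underline P(A)\sim\overline P(A)\sim\epsilon$ and $\overline P(A\setminus A')=o(\epsilon)$. So (6) holds for any fixed $k$ with $a(k)<1$.

Now suppose $(s/n)L_m\to0$ in $P_1$-probability. Choose $\delta\to0$ so slowly that $P_1(\epsilon L_m>\delta^2)\to0$. For $j\le m$ we have $E_1(L_j/L_m)=1$, and hence
$$P_1(\epsilon L_j>\delta)\le P_1(\epsilon L_m>\delta^2)+\delta .$$
Since $m$ is fixed, $\zeta\to0$. For large $n$, (1) then gives $\rho_W(k)\le e^{-Ck}\le a(k)$ for all $k$. Lemma 2 applies with $Q=M_t$. ∎

### 6.7 Proof of Proposition 2

For the lower bounds we show that $M_t$ itself satisfies the enlarged null. By (A2), $a(t)\ge n^{-o(1)}$, so it suffices that the coefficients of $M_t$ are polynomially small.

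For two disjoint blocks, the joint law minus the product of the marginals is $\epsilon(1-\epsilon)(P_1-P_0)\otimes(P_1-P_0)$. So the coefficients $\mathrm b$ and $\alpha$ are at most $2\epsilon$, for every $r$.

The two blocks are independent given the mixture label $J$, and one of them has length at most $j=\lfloor t/2\rfloor$. Their maximal correlation is therefore at most that between $J$ and $j$ observations. With $\pi_j=\epsilon L_j/f_j$, the square of the latter is
$$\frac{\operatorname{Var}_{M_j}(\pi_j)}{\epsilon(1-\epsilon)}\le2E_1\pi_j\le4n^{-\eta}+2P_1(\epsilon L_j>n^{-\eta}).$$
By Lemma 1, this is polynomially small if $r<2\beta$ and $\eta$ is small.

Finally, the split test is valid without stationarity. If $r>2\beta$, take $j=\lfloor t/2\rfloor$ and a fixed $k$ with $a(k)<1$, and threshold both block likelihood ratios at $n^\beta$. By Lemma 1, $M(A)\sim M(B)\sim M(A\cap B)\sim\epsilon\gg h^2$. So (4) holds with probability tending to one. ∎
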